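# Worst-Case Redundancy of Log-Linear Sources for Finite-Length Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the minimax redundancy of a memoryless log-linear family can be, given a fixed number $d$ of parameters, an alphabet of size $k\ge 8d$, and a sequence length $n\ge(\ln\ln k)^3$. For odd $d$, the answer is $\frac d2\ln n+\frac{d+1}{2}\ln k+O(1)$. For even $d$, an additional term appears: with $L=3+\ln\min\{n,k\}$, the answer is $\frac d2\ln (nk)+\ln L+O(1+\ln\ln L)$, and the error is $O(1)$ when $d=2$. The upper bounds hold for individual sequences of every length. The lower bounds hold for most sources of explicit families, under explicit priors. We also find the order of the largest Jeffreys integral, exactly for odd $d$ and for $d=2$, and up to a power of $\ln\ln k$ otherwise.

## I. Introduction

Short files are often compressed with models that have few parameters but a large alphabet, such as bytes or quantized samples. At these lengths, the part of the redundancy that does not grow with the length may be as important as the part that does.

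Let $\mathcal A=\{1,\dots,k\}$. A *log-linear family* with $d$ parameters is given by points $t_1,\dots,t_k$ that affinely span $\mathbb R^d$ and by real numbers $w_1,\dots,w_k$. For $\theta\in\mathbb R^d$, the source $\mu_\theta$ emits independent letters with probabilities
$$p_i(\theta)=\exp\big(\langle\theta,t_i\rangle+w_i-\Lambda(\theta)\big),$$
where $\Lambda$ is the normalizer. We measure lengths in nats and identify a code with a distribution $Q$ on $\mathcal A^n$. Its expected redundancy is $R_n(Q,\theta)=\mathbf E\ln[\mu_\theta(X^n)/Q(X^n)]$. The average minimax redundancy and the minimax regret satisfy
$$\bar R_n=\min_Q\sup_\theta R_n(Q,\theta)\ \le\ \hat R_n=\ln\sum_{x\in\mathcal A^n}\sup_\theta\mu_\theta(x).$$

Beirami and Fekri [1] studied the fraction of sources that a code can compress below a given redundancy at finite length. Their bounds depend on the family through $d$ and the Jeffreys integral. After comparing two families with $d=2$, they suggested that $d$ is the main factor in finite-length redundancy.

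In this paper, we find how high such lower bounds can be pushed over all log-linear families with given $d$, $k$ and $n$, to the accuracy and in the range stated in the abstract. Section II reviews earlier work and states the problem. Section III gives the results, and Section IV illustrates them. The proofs are in the appendices.

Throughout, $d$ is fixed. The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$.

## II. Background Review and Problem Statement

The Fisher information $I(\theta)$ is the covariance matrix of $t_{X_1}$. The Jeffreys integral is $J=\int_{\mathbb R^d}|I(\theta)|^{1/2}d\theta$.

**Fact 1** (Clarke and Barron [2]). *If $\theta$ is restricted to a fixed compact cube $\Theta$, the average minimax redundancy is*
$$\frac d2\ln\frac n{2\pi e}+\ln\int_\Theta|I(\theta)|^{1/2}d\theta+o(1)\qquad(n\to\infty).$$

The error is not uniform over families. The relation between $J$ and the regret on the whole parameter space was studied for $d=1$ in [3].

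The best published bound on $J$ that we know of comes from real algebraic geometry. By the Edelman–Kostlan formula [4], $J$ is a constant multiple of the expected number of common zeros of $d$ independent sums $\sum_i g_i\sqrt{p_i(\theta)}$ with standard Gaussian coefficients. Bürgisser, Ergür and Tonelli-Cueto [5] bounded this number by $2^{1-d}\binom kd$, so $J\lesssim k^d$. See [6], [7] for extensions. For $d=1$ and equal weights, the largest order is $\sqrt k$ [8].

Our problem is to estimate
$$R^*(n,k)=\sup\bar R_n\qquad\text{and}\qquad J^*(k)=\sup J,$$
where the suprema range over log-linear families with $d$ parameters on $k$ letters. We use the following form of Matoušek's shallow cutting lemma [9].

**Fact 2.** *Given $k$ affine functions $f_i$ on $\mathbb R^s$ and $1\le N\le k$, there are $O_s((k/N)^{\lfloor s/2\rfloor})$ lists of $O_s(N)$ indices such that every set $\{i:f_i(z)\ge0\}$ with at most $N$ elements is contained in a list.*

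The usual form concerns subsets of a point set cut off by half-spaces. To pass to Fact 2, choose $z_0$ at which at most $N$ functions are nonnegative, and put these in every list. For the others, $f_i(z)\ge0$ means $\langle\nabla f_i/|f_i(z_0)|,z-z_0\rangle\ge1$. General position is unnecessary, since a subset cut off by a half-space can still be cut off after a small perturbation.

## III. Main Results on the Redundancy

Put $r=\lceil d/2\rceil$, $L=3+\ln\min\{n,k\}$, and
$$\Psi(n,k)=\frac d2\ln n+r\ln k+\begin{cases}0,&d\text{ odd},\\ \ln L,&d\text{ even}.\end{cases}$$
The first theorem limits every possible lower bound for these sources.

**Theorem 1.** *For every log-linear family and every $n\ge1$,*
$$\bar R_n\le\hat R_n\le\Psi(n,k)+C+\begin{cases}0,&d\text{ odd or }d=2,\\ 2d\ln\ln L,&d\ge4\text{ even}.\end{cases}$$

The second theorem reaches this level with a probabilistic bound of the kind considered in [1]. Its prior is explicit, but it is not Jeffreys' prior.

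**Theorem 2.** *Let $k\ge8d$ and $n\ge(\ln\ln k)^3$. There are a log-linear family and a prior on $\theta$ such that, for every code $Q$ and every $\tau\ge0$,*
$$\mathbf P\big[R_n(Q,\theta)\le\Psi(n,k)-C-\tau\big]\le e^{-\tau}.$$
*In particular, $R^*(n,k)\ge\Psi(n,k)-C$.*

Together, the two theorems bound the largest value of the family-dependent constant in [1].

**Theorem 3.** *Let $k\ge8d$. Then $J^*(k)\asymp k^{(d+1)/2}$ for odd $d$, and $J^*(k)\asymp k\ln k$ for $d=2$. For even $d\ge4$,*
$$k^{d/2}\ln k\ \lesssim\ J^*(k)\ \lesssim\ k^{d/2}\ln k\,(\ln\ln k)^{2d}.$$

By [4], the same estimates hold for the largest expected number of zeros in the setting of [5].

## IV. Elaboration on the Results

### A. Alphabet Size Versus Number of Parameters

The alphabet contributes $\lceil d/2\rceil\ln k$ to the worst case. For $n\le k$, this is at least the familiar term $\frac d2\ln n$. Thus $d$ alone does not predict finite-length redundancy, even for memoryless exponential families.

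### B. A Two-Parameter Source on Bytes

For $d=2$, the family in Theorem 2 is
$$p_i(\theta)\propto\exp(-\theta_1B^{i}-\theta_2B^{-i}),\qquad B\text{ large}.\tag{1}$$
Take $\theta=(uB^{-b},u'B^{a})$ with $u,u'>0$ and $j=b-a-1\ge1$. As $B\to\infty$, the unnormalized weights tend to $1$ strictly between $a$ and $b$, to $e^{-u'}$ and $e^{-u}$ at $a$ and $b$, and to $0$ elsewhere. The source is therefore supported, in the limit, on a window with two adjustable ends.

In the coordinates $(u,u')$, the Fisher information converges locally uniformly to that of the ternary source with weights $(j,e^{-u},e^{-u'})$. The Jeffreys integral of this limit is four times the solid angle of the square $[0,j^{-1/2}]^2$ at unit distance, namely $4\arcsin\frac1{j+1}$. Compact ranges of $(u,u')$ for different windows are disjoint in $\theta$ when $B$ is large. Hence
$$\liminf_{B\to\infty}J\ \ge\ 4\sum_{j=1}^{k-2}\frac{k-1-j}{j+1}.$$
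For $k=256$ this exceeds $4227$. The ternary source examined in [1] also has $d=2$, but has $J=2\pi$. For large $B$, the minimax redundancies therefore differ by more than $9.3$ bits as $n\to\infty$.

### C. Sources with Even $d$

In (1), each dyadic range of window lengths contributes equally, up to constants. A sequence of length $n$ resolves on the order of $L$ such ranges, which explains the term $\ln L$. With $d$ parameters one can place $d/2$ windows, and one might expect $\frac d2\ln L$. Theorem 1 shows that the coefficient remains $1$.

We have not removed the remaining $O(\ln\ln L)$ gap for even $d\ge4$. We also do not determine $R^*$ for $n<(\ln\ln k)^3$. Some restriction on $n$ is necessary when $d\ge3$, since $\bar R_1\le\ln k$.

## Appendix A. Proof of Theorem 2

We first describe limiting sources indexed by pairs $(\gamma,\phi)$. Here $\gamma\subset\mathcal A$ is a support with $d$ marked letters, and $\phi$ is uniform on $[\frac14,\frac12]^d$. The marked letters have probabilities $\phi_a/|\gamma|$. The other letters of $\gamma$ share the remaining probability equally.

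*Odd $d$.* Choose $\gamma$ uniformly among the unions of $r$ pairs $\{2a-1,2a\}$, and mark all but its first letter. Take $t_i=(i,\dots,i^d)$ and $w_i=-Bi^{d+1}$. This is the cyclic-polytope construction, whose use for exponential families is known [10].

The polynomial $f(x)=\prod_{i\in\gamma}(x-i)$ is monic of degree $d+1$ and is positive on $\mathcal A\setminus\gamma$. Let $g$, of degree at most $d$, interpolate the desired log-probabilities on $\gamma$. The weights $e^{-Bf(i)+g(i)}$ define a member of the family, and they converge to the desired source as $B\to\infty$.

*Even $d$.* Form $r$ blocks of $\ell=\lfloor k/r\rfloor$ letters. Give each block its own two parameters and the weights in (1). Leftover letters get $t_i=0$ and $w_i=-B$. Rapidly growing exponents were used in one dimension in [8].

Choose an integer $h\ge0$ uniformly subject to $2^h\le\min\{\sqrt n,\ell/8\}$. There are $\asymp L$ choices. In each block, independently choose a window whose left end is uniform on $\{1,\dots,\lfloor\ell/2\rfloor\}$ and whose number of interior letters is uniform on the integers in $[2^h,2^{h+1})$. Let $\gamma$ be the union of the windows, with their ends marked. Each marked letter has at most half the probability of an unmarked one, so the limit in Section IV-B realizes this source.

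In both cases the convergence is uniform in $(\gamma,\phi)$, and $|\gamma|\lesssim\sqrt n$. The prior $W$ satisfies $\ln(1/W(\gamma))\lesssim\ln k$ and
$$\ln\frac1{W(\gamma)}+\frac d2\ln\frac n{|\gamma|}\ge\Psi-C.\tag{2}$$

For $x\in\mathcal A^n$, let $\hat\gamma$ be the set of letters in $x$. Let $\hat\phi_a$ be $|\gamma|$ times the relative frequency of the $a$-th marked letter of $\gamma$. With $\sigma=\sqrt{n/|\gamma|}$, define the sub-probability density
$$q(\gamma,\phi\mid x)=\frac{\mathbf 1\{\gamma=\hat\gamma\}+W(\gamma)}2\prod_{a=1}^d\frac\sigma2e^{-\sigma|\phi_a-\hat\phi_a|}.$$
Under the limiting source, $\sigma\mathbf E|\phi_a-\hat\phi_a|\le1$. Also,
$$\mathbf P[\hat\gamma\ne\gamma]\le|\gamma|e^{-n/(4|\gamma|)}\lesssim e^{-c\sqrt n}\lesssim1/\ln k.$$
Hence (2) gives, for every $(\gamma,\phi)$,
$$\mathbf E\ln\frac{q(\gamma,\phi\mid X^n)}{W(\gamma,\phi)}\ge\Psi-C.\tag{3}$$
For fixed $n$ and $k$ the integrand is bounded. So (3), with $C+1$ in place of $C$, holds in the actual family for large $B$.

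We finish as in Merhav and Feder [11]. Condition $W$ on a set $E$ of positive measure. The average redundancy of $Q$ is at least the mutual information between $(\gamma,\phi)$ and $X^n$. By Gibbs' inequality and (3), this is at least $\Psi-C+\ln W(E)$. Taking $E$ to be the event in the theorem gives $W(E)\le e^{-\tau}$. ∎

## Appendix B. Two Geometric Lemmas

Let $0\le j<s\le d+1$ and $1\le N_{j+1}\le\dots\le N_s\le k$. Let $\mathcal F_0,\mathcal F_{j+1},\dots,\mathcal F_s$ be families of at most $k$ affine functions on $\mathbb R^s$. Call $(z;f_{j+1},\dots,f_s)$ *shallow* if:

- the functions $f_a\in\mathcal F_a$ have independent gradients and vanish at $z$;
- for each $a>j$, at most $N_a$ members of $\mathcal F_a$ are nonnegative at $z$;
- at most $N_{j+1}$ members of $\mathcal F_0$ are nonnegative at $z$.

A *record* is a tuple $(f_{j+1},\dots,f_s)$ together with a list of $O(N_{j+1})$ members of $\mathcal F_0$.

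**Lemma 1.** *There is a collection of*
$$\lesssim k^{\lfloor s/2\rfloor}N_{j+1}^{-\lfloor j/2\rfloor}\prod_{a>j,\ a\text{ odd}}N_a$$
*records such that every shallow configuration has a record with the same tuple, whose list contains all members of $\mathcal F_0$ that are nonnegative at $z$.*

*Proof.* Apply Fact 2 to the union of the families. This gives $\lesssim(k/N_s)^{\lfloor s/2\rfloor}$ lists of size at most $CN_s$. Choose a list and a function $f_s$ in it, and restrict the listed functions to the hyperplane $f_s=0$. If $s=j+1$, stop. Otherwise use induction with $CN_s$ in place of $k$. The count follows because $1-\lfloor s/2\rfloor+\lfloor(s-1)/2\rfloor$ is $1$ for odd $s$ and $0$ for even $s$. ∎

For affine functions $f_i$ on $\mathbb R^s$, put $K_b=\{z:\sum_ie^{f_i(z)}\le b\}$. This set is convex. For a set $S$ of $s$ indices, put $f_S=\sum_{i\in S}f_i$ and $\Delta_S=|\det(\nabla f_i)_{i\in S}|$. Define
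$$V_s(k)=\sup\int_{K_1}\Big(\sum_{|S|=s}\Delta_S^2e^{f_S(z)}\Big)^{1/2}dz,\tag{4}$$
where the supremum is over systems of at most $k$ functions. Set $V_0=1$. The integral does not depend on the choice of affine coordinates.

**Lemma 2.** *We have $V_1(k)\le4\sqrt k$. For $s\le d$ and $k\ge16$, we have $V_s(k)\lesssim k^{s/2}(\ln\ln k)^{2s}$.*

Only the first assertion is needed for $d\le2$.

*Proof.* For $s=1$, the integral is at most twice the sum of the variations of the monotone functions $e^{f_i/2}$ on the interval $K_1$. At either end of the interval their values, or limits, sum to at most $\sqrt k$. This proves the first assertion.

For the second, monotonicity in $k$ lets us assume that $k$ is large. Put $T=\ln k$ and $\lambda=4(s+1)\ln T$.

Consider pairs $(S,z)$ with $\Delta_S>0$ and $z\in K_2$. Order $S=(i_1,\dots,i_s)$ so that the coordinates $\alpha_a=f_{i_a}(z)$ decrease. The *mass* of a set of pairs is
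$$\sum_S\int e^{(\alpha_1+\dots+\alpha_s)/2}\,d\alpha,$$
with the integral restricted to that set. Removing a set of pairs from the sum in (4) lowers the integral by at most its mass. For a set $P$ of positions, write $\alpha(P)=\sum_{a\in P}\alpha_a$, and similarly for other vectors.

*Step 1: levels come in pairs.* Define the levels $\rho_a=\lfloor-\alpha_a\rfloor$. Set $\rho_{s+1}=T$ and $\bar\rho_a=\min\{\rho_a,T\}$. At $z$, at most
$$N_a=\min\{k,2e^{\rho_a+1}\}\asymp e^{\bar\rho_a}$$
functions are at least $\alpha_a$. For fixed $\alpha$, apply Lemma 1 with $j=0$, $\mathcal F_0=\emptyset$ and $\mathcal F_a=\{f_i-\alpha_a\}$. The mass at the level vector $\rho$ is then
$$\lesssim k^{s/2}\exp\Big(-\frac12\sum_{a\le s,\ a\text{ odd}}(\bar\rho_{a+1}-\bar\rho_a)-\frac12\sum_{a\le s}(\rho_a-\bar\rho_a)\Big).\tag{5}$$
In particular, the total mass is $\lesssim k^{s/2}T^s$. At a cost of $O(k^{s/2})$, discard all level vectors with $\rho_s>T+\lambda$, or with $\bar\rho_{a+1}-\bar\rho_a>\lambda$ for some odd $a$. There remain $O(T^s)$ level vectors, and they have all $\alpha_a\ge-2T$.

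*Step 2: signs.* We adapt the splitting in Seidel's proof of the upper bound theorem [12]. Fix a generic vector $y$ and expand it in the basis $\nabla f_{i_1},\dots,\nabla f_{i_s}$. Let $U$ and $W$ be the sets of positions with positive and negative coefficients, respectively.

Take any set $P$ of positions, and fix the indices and coordinates outside $P$. Sum over all choices of indices in $P$ whose coefficients are positive, with no ordering imposed. Then
$$\sum\int\mathbf 1\{z\in K_2\}\,e^{\alpha(P)}\,d\alpha_P\lesssim1.\tag{6}$$
To prove this, impose the constraints $f_i\le\ln E_i$ on the fixed slice, where the $E_i$ are independent unit exponential variables. Each integral, multiplied by $e^{-2}$, is at most the probability that its constraints meet at a point where all others are slack. Such a point is the unique maximizer of $\langle y,z\rangle$. These events are therefore disjoint for distinct index sets, which gives (6). Replacing $y$ by $-y$ gives the same bound for negative coefficients.

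Now fix $\rho$, the pattern $(U,W)$, and an even $j\le s$. Write $U_j=U\cap[1,j]$ and $W_j=W\cap[1,j]$. If $j<s$, fix $\alpha_{j+1},\dots,\alpha_s$ and apply Lemma 1 with $\mathcal F_0=\mathcal F_{j+1}$. If $j=s$, use a single list of all $N_{s+1}=k$ functions.

The first $j$ indices belong to the list of the corresponding record. By (6), the volume of their admissible coordinates, summed over these indices, is
$$\lesssim\min\big\{N_{j+1}^{|W_j|}e^{\rho(U_j)},\ N_{j+1}^{|U_j|}e^{\rho(W_j)}\big\}.$$
Multiply by the number of records and by $e^{-(\rho_1+\dots+\rho_s)/2}$. The mass is $\lesssim k^{s/2}e^{-|D_j|/2}$, where
$$D_j=\sum_{a\in U_j}(\bar\rho_{j+1}-\rho_a)-\sum_{a\in W_j}(\bar\rho_{j+1}-\rho_a).$$
So we may also discard all $(\rho,U)$ with some $|D_j|>\lambda$.

We claim that each surviving level in $W$ is within $O(\lambda)$ of $T$ or of a level in $U$. Put $H_b=|U_{2b}|-|W_{2b}|$ for $0\le b\le\lfloor s/2\rfloor$. By Step 1,
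$$D_{2b}-D_{2b-2}=H_b(\rho_{2b+1}-\rho_{2b-1})+O(\lambda).$$
Thus $H_b\ne0$ forces $\rho_{2b+1}-\rho_{2b-1}=O(\lambda)$. Step 1 also gives $\rho_{2\lfloor s/2\rfloor+1}=T+O(\lambda)$, and it settles the claim for a pair of positions $\{2b-1,2b\}$ with opposite signs.

Suppose that this pair lies in $W$, so that $H_b=H_{b-1}-2$. If $H_b<0$, move right until $H$ returns to zero or the pairs end. If $H_b\ge0$, move left to the pair at which $H$ last became positive. Every gap crossed is $O(\lambda)$, and we arrive at a pair in $U$ or at level $T+O(\lambda)$. This proves the claim.

By symmetry, for a fixed pattern, each of the subvectors $\rho_U$ and $\rho_W$ determines the other up to $O(\lambda^s)$ choices.

*Step 3: small coordinates can be lowered.* From now on, consider surviving pairs with $z\in K_1$. Call position $a$ *light* if $\rho_a>\lambda$. Call the pair *blocked* if lowering some light $\alpha_a$ by $2sT$, with the other coordinates fixed, takes $z$ out of $K_2$.

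To bound the contribution of blocked pairs, fix the other $s-1$ indices and coordinates. They define a line. Let $g_i$ be the absolute slope of $f_i$ on this line, and let $\ell$ be the length of its intersection with $K_1$.

If the line contains a pair blocked at index $i$, then $-(2s+2)T\le f_i\le0$ throughout that intersection. Hence $g_i\ell\lesssim T$. At a blocked pair, the quantity $x_i=e^{f_i/2}g_i$ is therefore $\lesssim Te^{-\lambda/2}/\ell$. Summing at each point over the blocked indices, we have
$$\Big(\sum x_i^2\Big)^{1/2}\le e^{-\lambda/4}\sum x_i+e^{\lambda/4}\max x_i.$$
The last term has integral $\lesssim Te^{-\lambda/4}$ along the line.

On such a line, $\sum_ie^{f_i}$ rises from $1$ to $2$ inside $K_2$. So the integral of $\sum_{\text{all }i}x_i$ over the part of the line in $K_2$ is at least $1/\sqrt2$. Now sum and integrate over the fixed indices and coordinates, with their weights $e^{\alpha_a/2}$. Blocked pairs contribute to (4) at most $CTe^{-\lambda/4}$ times the total mass. This is $O(k^{s/2})$.

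*Step 4: the remaining pairs.* For an unblocked pair, convexity allows us to lower any set of light coordinates simultaneously to $-2T$ without leaving $K_2$. Let $\kappa$ be Lebesgue measure on $[-\lambda-1,0]$ plus a unit mass at $-2T$. For a fixed sign pattern, define
$$A(\rho_U)=\sum_S\int\mathbf 1\{z\in K_2,\ \alpha_U\text{ has levels }\rho_U\}\,e^{\alpha(U)}\,d\alpha_U\,d\kappa^{\otimes W}(\alpha_W).$$
Here $S$ runs over all tuples with that pattern, and no ordering of $\alpha$ is imposed. Define $A'(\rho_W)$ symmetrically. By (6),
$$\sum_{\rho_U}A(\rho_U)\lesssim k^{|W|}\lambda^s,\qquad\sum_{\rho_W}A'(\rho_W)\lesssim k^{|U|}\lambda^s.$$

Let $v(\rho)$ be the total $\alpha$-volume of the unblocked pairs with levels $\rho$. Each coordinate ranges over a unit interval. Lowering the light coordinates in $W$ therefore gives $v(\rho)e^{-\rho(U)}\lesssim A(\rho_U)$. Likewise, $v(\rho)e^{-\rho(W)}\lesssim A'(\rho_W)$.

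The mass of these pairs is thus $\lesssim\sqrt{A(\rho_U)A'(\rho_W)}$. By Step 2 and Cauchy–Schwarz, its sum over the surviving $\rho$ is $\lesssim\lambda^{2s}k^{s/2}$. There are only $2^s$ patterns. ∎

## Appendix C. Proofs of Theorems 1 and 3

Put $m=d+1$. Merging letters with equal $t_i$ changes neither the regret nor $J$, so assume that the $t_i$ are distinct.

Let $n_i$ be the number of occurrences of $i$ in $X^n$. Put $\zeta_i=(n_i-np_i)/\sqrt n$ and $Z=\sum_i\zeta_it_i$. Define
$$\mathcal D(\theta)=\mathbf E|\det(Z_1,\dots,Z_d)|,$$
where the columns are independent copies of $Z$.

**Lemma 3.** $e^{\hat R_n}\le m\,n^{d/2}\int\mathcal D(\theta)\,d\theta$.

*Proof.* We use the classical representation of sampling by a race of exponential variables. For $x\in\mathcal A^n$, let $t_x$ and $w_x$ be the sums of $t_i$ and $w_i$ along $x$. With independent unit exponential variables $E_x$, consider the polyhedron
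$$\Pi=\{(\theta,u):\ \langle\theta,t_x\rangle+w_x+u\le\ln E_x\ \text{ for all }x\}.$$
For fixed $\theta$ and increasing $u$, constraint $x$ becomes tight first with probability $\mu_\theta(x)$. Hence $e^{\hat R_n}$ is at most the expected number of constraints that touch $\Pi$.

Since $\Pi$ contains no line, each such constraint is tight at a vertex. Almost surely, every vertex has exactly $m$ tight constraints. The variable $\ln E_x$ has density $e^{a-e^a}$ and tail $e^{-e^a}$. Substituting $v=e^{u+n\Lambda(\theta)}$, the expected number of vertices is
$$\frac1{m!}\int\sum_{x_1,\dots,x_m}\big|\det\big((t_{x_a},1)\big)_{a\le m}\big|\prod_a\mu_\theta(x_a)\,d\theta\int_0^\infty v^de^{-v}dv.$$
Multiply by $m$, center the $t_{x_a}$, and expand the determinant along the row of ones. ∎

### 1) Grouping letters by rank

For almost every $\theta$, the probabilities $p_i$ are distinct. Rank them in decreasing order. Let $\nu$ be the largest power of two not exceeding $n$. For a power of two $N<\nu$, let $\Gamma_N$ contain the letters with ranks in $[N,2N)$. Let $\Gamma_\nu$ contain all letters of rank at least $\nu$.

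We ignore empty groups, which leaves $O(L)$ groups. Put
$$\epsilon_N=\max\Big\{p(\Gamma_N),\,N\max_{i\in\Gamma_N}p_i\Big\}\le1,\qquad
\omega_i=\begin{cases}(Np_i)^{1/4}/N,&i\in\Gamma_N,\ N<\nu,\\ p_i\,\epsilon_\nu^{-3/4},&i\in\Gamma_\nu.\end{cases}$$

Each group gets a reference distribution $\pi_N$. If $N=1$, or if $N=\nu$ and $\epsilon_\nu=p(\Gamma_\nu)$, let $\pi_N$ be $p$ conditioned on $\Gamma_N$. Otherwise $\epsilon_N=N\max_{\Gamma_N}p_i$, and we let $\pi_N$ be uniform on $\Gamma_{N/2}$.

The definitions and the bound $\mathbf E|\zeta_i|\le\min\{\sqrt{p_i},2\sqrt n\,p_i\}$ give
$$\epsilon_N^{1/4}\pi_N(o)\lesssim\omega_o,\qquad
\mathbf E|\zeta_i|\lesssim\sqrt N\epsilon_N^{1/4}\omega_i\ \ (i\in\Gamma_N),\qquad
\mathbf E|\zeta(\Gamma_N)|\le\epsilon_N^{1/4},\tag{7}$$
where $\zeta(\Gamma_N)=\sum_{i\in\Gamma_N}\zeta_i$.

For $m$ letters, let $\Delta$ be the absolute determinant of their vectors $(t_i,1)$. Take $0\le j\le d-1$ and group indices $N_{j+1}\le\dots\le N_m$. If $j\ge1$, also single out one of these indices, $N'$, with $N'<\nu$ and $N'\le2N_{j+1}$. Define
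$$G(\theta)=\sum_{\substack{i_a\in\Gamma_{N_a}\\ j<a\le m}}\ \prod_{a>j}\omega_{i_a}\Big(\sum_S\Delta(S,i_{j+1},\dots,i_m)^2\prod_{i\in S}p_i\Big)^{1/2}.$$
Here $S$ runs over the $j$-element sets of letters of rank below $N'$, and $S=\emptyset$ if $j=0$. Put $\beta_j(N)=1$ for $j\le1$ and $\beta_j(N)=(\ln(3+\ln N))^{2d}$ otherwise.

**Lemma 4.** $\displaystyle\int G\,d\theta\lesssim k^r\beta_j(N_{j+1})\,(N_{j+1}\cdots N_{2r})^{-1/2}$.

*Proof.* We use random thresholds, in the manner of Clarkson and Shor [13]. On $z=(\theta,u)\in\mathbb R^m$, put $f_i(z)=\langle\theta,t_i\rangle+w_i+u$. Independently for each $a>j$, draw $\eta_a\in(0,2)$ with density proportional to $\eta^{-3/4}$. Let
$$\mathcal F_a=\{f_i-\ln(\eta_a\xi_{a,i}/N_a):i\in\mathcal A\}.$$
Here $\xi_{a,i}=1$ if $N_a<\nu$. Otherwise the $\xi_{a,i}$ are independent and uniform on $(0,1)$. Let $\mathcal F_0$ be the family belonging to $N'$, or the empty family if $j=0$. Define shallowness with the bounds $4N_a$.

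For each tuple of functions with independent gradients, integrate the volume element in (4) over the shallow points of its common zero set that lie in $K_1$. At each point, use only the $f_i$ whose member of $\mathcal F_0$ is nonnegative. Let $Y$ be the sum of these integrals. Lemmas 1 and 2 give
$$Y\lesssim k^rN_{j+1}^{j/2-\lfloor j/2\rfloor}\beta_j(N_{j+1})\prod_{a>j,\ a\text{ odd}}N_a.\tag{8}$$

For a lower bound on $\mathbf EY$, take $z$ with $-1\le u+\Lambda(\theta)\le0$, and take letters $i_a\in\Gamma_{N_a}$. Then $z\in K_1$ and $e^{f_i(z)}\asymp p_i$.

If $N_a<\nu$, the threshold has density $\gtrsim N_a\omega_{i_a}$ at $f_{i_a}(z)$. At that threshold, fewer than $2N_a$ functions of $\mathcal F_a$ are nonnegative, and they include those of all letters of rank below $N_a$.

If $N_a=\nu$, restrict to $\eta_a\in[\epsilon_\nu,2\epsilon_\nu]$. This range gives the threshold of $i_a$ a density $\gtrsim\nu p_{i_a}\epsilon_\nu^{-3/4}=\nu\omega_{i_a}$ at $f_{i_a}(z)$. Conditionally, the expected number of other letters of $\Gamma_\nu$ with nonnegative functions is at most $\nu p(\Gamma_\nu)/\eta_a\le\nu$. Fewer than $\nu$ letters lie outside $\Gamma_\nu$. So the bound $4\nu$ holds with conditional probability at least $1/2$.

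Change variables from the thresholds and the slice coordinates to $z$. The Jacobian turns the determinant on the slice into $\Delta(S,i_{j+1},\dots,i_m)$. Hence
$$\mathbf EY\gtrsim N_{j+1}\cdots N_m\int G\,d\theta.$$
Compare with (8), and use $N_a\ge\sqrt{N_{a-1}N_a}$ for even $a\ge j+2$. ∎

### 2) Expanding the determinant

Let $\bar t_N$ be the mean of $t_i$ under $\pi_N$. For $N\in\{\frac12,1,2,\dots,\nu\}$, put
$$Z^{(N)}=\sum_{M\le N}\sum_{i\in\Gamma_M}\zeta_it_i+\sum_{M>N}\zeta(\Gamma_M)\bar t_M.$$
Then $Z^{(\nu)}=Z$ and
$$Z^{(N)}-Z^{(N/2)}=\sum_o\pi_N(o)\sum_{i\in\Gamma_N}\zeta_i(t_i-t_o).$$
Since $\sum_i\zeta_i=0$, we may subtract any $t_o$ from all the vectors in the definition of $Z^{(N)}$.

Telescope the determinant over $N$, one column at a time. At step $N$, one column is $\sum_{i\in\Gamma_N}\zeta_i(t_i-t_o)$, with $o$ averaged according to $\pi_N$. Split every other column into three parts:

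- the letters of rank below $N$;
- the letters of $\Gamma_N$;
- the group terms $\zeta(\Gamma_M)(\bar t_M-t_o)$ with $M\ge N$.

Expand by multilinearity. If $N<\nu$, put $N'=N$. If $N=\nu$ and columns of the first kind occur, expand further according to the largest group index $N'$ used in those columns, and according to which of them use it.

In each resulting term, some number $j\le d-1$ of columns involve only ranks below $N'$. Bound their contribution by Cauchy–Schwarz, applying
$$\mathbf E\Big(\sum_i\zeta_ib_i\Big)^2\le\sum_ip_ib_i^2$$
once in each column. Expand all other columns into single letters, using independence, the triangle inequality and (7). The factor $\epsilon_N^{1/4}$ from the distinguished column converts $\pi_N(o)$ into $\omega_o$.

Suppose that $g$ columns consist of group terms. These columns and the letter $o$ carry no factor of the form $\sqrt M$, and their group indices are at least $N/2$. The other $d-g-j$ expanded columns have group indices at most $N$. After sorting the indices, each term is therefore
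$$\lesssim\Big(\prod_{a=j+1}^{d-g}\sqrt{N_a}\Big)G(\theta).\tag{9}$$
The initial determinant, whose columns are copies of $Z^{(1/2)}$, gives terms of the same form with $j=0$ and $g=d$. For it, draw $o$ from $\sum_Np(\Gamma_N)\pi_N$ and use $p(\Gamma_N)\le\epsilon_N^{1/4}$.

Thus $\mathcal D$ is bounded by a sum of terms (9), in which each vector of group indices occurs $O(1)$ times. Only $O(L)$ terms have $g=0$, since they are determined up to $O(1)$ choices by $N<\nu$, or by $N'$ when $N=\nu$. By Lemma 4, the integral of (9) is
$$\lesssim k^r\beta_j(N_{j+1})\prod_{a=d-g+1}^{2r}N_a^{-1/2}.\tag{10}$$

### 3) Conclusion

*Proof of Theorem 1.* If $d$ is odd, then $2r=m$, so (10) contains the factor $N_m^{-1/2}$. The other indices and $\beta_j$ contribute at most a power of $3+\ln N_m$. The sum over powers of two converges, and $\int\mathcal D\lesssim k^r$.

If $d$ is even and $g\ge1$, then (10) contains $N_d^{-1/2}$. The sum over all indices except $N_m$ converges in the same way, and $N_m$ has $O(L)$ values. The terms with $g=0$ contribute $\lesssim k^rL(\ln L)^{2d}$ in total. When $d=2$, we have $j\le1$, so the factor $(\ln L)^{2d}$ is absent. Lemma 3 completes the proof. ∎

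*Proof of Theorem 3.* For the upper bounds, compare Theorem 1 with Fact 1, let $n\to\infty$, and then let the cube increase to $\mathbb R^d$.

For the lower bounds, $\mathbf E\det(Z_1,\dots,Z_d)^2=d!\,|I(\theta)|$. Lemma 3 therefore gives $\bar R_n\le\frac d2\ln n+\ln J+C$ for every family and every $n$. Apply this to the family of Theorem 2 with $n=k$. ∎
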